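\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Gap}{Gap}

\title{Short Proofs of Spectral Gap Bounds\\ on Rough Energy Landscapes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Plech\'a\v{c} and Simpson proved that a bounded, rapidly oscillating perturbation of a potential has a bounded effect on Random Walk Metropolis, but closes the spectral gap of a poorly scaled Metropolis Adjusted Langevin Algorithm. We give short, self-contained proofs of both halves of this result. For the Langevin algorithm, a single Gaussian integral at a single point replaces their decomposition of the state space. It needs one hypothesis fewer, and it improves their algebraic bound to $Ce^{-c\sigma^2/\eps}$, where $\sigma$ is the step size and $\eps$ is the length scale of the perturbation. The robustness bounds follow, with better constants, from one monotonicity property. As a by-product, the gap of the Langevin algorithm is shown to close under every choice of step size.
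\end{abstract}

\noindent\textbf{Keywords.} Metropolis adjusted Langevin, random walk Metropolis, spectral gap, rough energy landscapes

\smallskip
\noindent\textbf{AMS subject classifications.} 60J22, 65C05, 65C40

\section{Introduction}

This note concerns Markov chains that sample the Boltzmann distribution
\begin{equation}\label{e:boltz}
\mu(dx)=Z^{-1}e^{-V(x)}dx,\qquad V=V_0+V_1,\qquad x\in\R^n .
\end{equation}
The confining part $V_0$ is fixed. The rough part $V_1$ is bounded, and it oscillates on a length scale $\eps\in(0,1]$. The dimension is held fixed as $\eps\to0$, and the inverse temperature is absorbed into $V$. From a state $x$, Random Walk Metropolis (RWM) and the Metropolis Adjusted Langevin Algorithm (MALA) propose
\begin{align}
\text{RWM:}\quad Y&=x+\sigma\xi,\label{e:rwm}\\
\text{MALA:}\quad Y&=x-\tfrac{\sigma^2}{2}\nabla V(x)+\sigma\xi,\label{e:mala}
\end{align}
where $\xi\sim N(0,I)$. RWM uses only the values of $V_1$, which are of order one. MALA also uses its gradient, which is of order $1/\eps$.

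The main result of Plech\'a\v{c} and Simpson \cite{PS} is that this difference shows in the spectral gap. Samplers whose proposals do not involve $\eps$ lose at most a constant factor \cite[Theorem 2.1 and Corollary 2.1]{PS}. The gap of MALA tends to zero if $\sigma$ is too large \cite[Theorem 2.3]{PS}. Our aim is to prove both statements, at full strength, by shorter arguments. The second has much the longer proof in \cite{PS}, and it is where most of the simplification lies.

\subsection{Review of earlier work}

The analysis of MALA in \cite{PS} adapts a method of Livingstone and Zanella \cite{LZ}, who obtained exponentially small gaps for targets with one badly scaled coordinate. In \cite{PS}, the stationary flow across a fixed sphere is truncated at an $\eps$-dependent radius. It is then split into three parts, according to the size of $\nabla V_1$ at the two ends of a move. Two parts are handled by Gaussian tail bounds and reversibility. For the third, the set where $\nabla V_1$ is small is covered by a lattice of boxes, and the contributions of the boxes are summed. We know of no other proof of that theorem.

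We start instead from the classical observation that a chain cannot have a large gap if it rarely leaves some state. This goes back to Lawler and Sokal \cite{LS} and to Roberts and Tweedie \cite{RT1}; see also \cite{HSV}. The pointwise form that we use appears in Brown and Jones \cite[Proposition 1]{BJ}. That a large gradient makes MALA overshoot and reject is due to Roberts and Tweedie \cite{RT2}. Sets of small acceptance probability also underlie the high dimensional lower bounds of \cite{Chewi,LST,WSC}, which use cosine perturbations of Gaussians.

The closest estimate to ours is \cite[Proposition 5]{BJ}. It amounts to bounding the acceptance probability by the Hastings ratio, and the reverse proposal density by its maximum. The forward proposal density then cancels, so the result does not see the gradient. We use the \emph{square root} of the Hastings ratio, as in the familiar Bhattacharyya bound $s\wedge t\le\sqrt{st}$. Half of the forward Gaussian survives, and the gradient survives with it.

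Stability of a gap under bounded perturbations is the principle of Holley and Stroock \cite{HS}. For the Metropolis rule it was established by Madras and Piccioni \cite[Proposition 2.3]{MP} for symmetric proposals. Kim and Rao \cite[Theorem 1]{KR} give a short proof, with the constants $e^{\pm\osc V_1}$, for proposals that are reversible for the unperturbed target. Section~\ref{s:robust} uses the same mechanism, and we claim no new idea there. It is arranged to cover arbitrary proposal densities and both acceptance rules at once, as the statements in \cite{PS} require.

These references are given for credit. None of their results is assumed below.

\subsection{Measures of performance}

Let $q(x\to y)$ be the proposal density. A proposed move is accepted with probability $F(R(x,y))$, where
\begin{equation}\label{e:R}
R(x,y)=V(x)-V(y)+\log\frac{q(y\to x)}{q(x\to y)} .
\end{equation}
As in \cite{PS}, $F$ is either the Metropolis rule $F(r)=1\wedge e^r$ or the Barker rule $F(r)=(1+e^{-r})^{-1}$. All of our results hold for both. Let $(X_k)$ be the resulting chain and $\T$ its transition operator. The jumping distance of an observable $f$ and the spectral gap are
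\begin{equation}\label{e:gap}
\J(f)=\E_\mu\big[|f(X_1)-f(X_0)|^2\big],\qquad
\Gap(\T)=\inf_f\frac{\J(f)}{2\Var_\mu(f)}\in[0,2],
\end{equation}
with the infimum taken over nonconstant $f\in L^2(\mu)$. In the terminology of \cite{PS}, a method is \emph{globally robust} if $\liminf_{\eps\to0}\Gap(\T)>0$. We write $\lesssim$ for an inequality up to a constant that does not depend on $\eps$.

\subsection{Results on rough landscapes}

We prove the following.
\begin{enumerate}[(i)]
\item If the proposal is kept fixed, adding $V_1$ changes $\J(f)$ and the gap by a factor of at most $e^{\osc V_1}$. The factors in \cite{PS} are $e^{2\osc V_1}$ and $e^{3\osc V_1}$. This is Theorem~\ref{t:robust}.
\item On the cosine landscapes of \cite{PS}, the gap of MALA is at most $Ce^{-c\sigma^2/\eps}$. This is Theorem~\ref{t:mala}, and it contains \cite[Theorem 2.3]{PS}.
\item On the same landscapes, no tuning of $\sigma$ makes MALA globally robust. This was observed numerically in \cite{PS} and left open there. It is Proposition~\ref{p:tuned}.
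\end{enumerate}
Sections~\ref{s:robust} and~\ref{s:mala} prove (i) and (ii), independently of each other. Section~\ref{s:tuned} is a supplement that proves (iii), and Section~\ref{s:disc} has some closing comments.

\section{Bounds on the spectral gap}

\subsection{Roughness independent comparison}\label{s:robust}

A subscript $0$ refers to the chain with target $\mu_0=Z_0^{-1}e^{-V_0}dx$, proposal density $q_0$, and the same rule $F$.

\begin{thm}\label{t:robust}
Let $\omega=\osc V_1=\sup V_1-\inf V_1$ be finite. Suppose that $Cq_0\le q\le Dq_0$ for constants $C,D>0$. Then, for every measurable $f$,
\begin{gather}
Ce^{-\omega}\J_0(f)\le\J(f)\le De^{\omega}\J_0(f),\label{e:Jcomp}\\
Ce^{-\omega}\Gap(\T_0)\le\Gap(\T)\le De^{\omega}\Gap(\T_0).\label{e:gapcomp}
\end{gather}
\end{thm}

The case $q=q_0$, $C=D=1$, which includes RWM, gives Theorem 2.1 and Corollary 2.1 of \cite{PS}. Integrating the hypothesis shows that $C\le1\le D$, so the general case gives Theorem 2.2 and Corollary 2.3 of \cite{PS} as well.

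\begin{proof}
Let $H(s,t)=s\wedge t$ for the Metropolis rule and $H(s,t)=st/(s+t)$ for the Barker rule, with $H(0,0)=0$. Since $sF(\log(t/s))=H(s,t)$,
\begin{align*}
Z\J(f)&=\iint|f(y)-f(x)|^2\,H\big(e^{-V(x)}q(x\to y),\,e^{-V(y)}q(y\to x)\big)\,dx\,dy,\\
Z\Var_\mu(f)&=\inf_{m\in\R}\int|f(x)-m|^2e^{-V(x)}dx .
\end{align*}
Adding a constant to $V_1$ does not alter the chain, so we may assume $0\le V_1\le\omega$. Then $e^{-\omega}e^{-V_0}\le e^{-V}\le e^{-V_0}$, and in particular $L^2(\mu)=L^2(\mu_0)$. The function $H$ is nondecreasing in each argument, and $H(\lambda s,\lambda t)=\lambda H(s,t)$ for $\lambda>0$. Therefore
\begin{equation}\label{e:three}
\begin{gathered}
Ce^{-\omega}Z_0\J_0(f)\le Z\J(f)\le DZ_0\J_0(f),\\
e^{-\omega}Z_0\le Z\le Z_0,\\
e^{-\omega}Z_0\Var_{\mu_0}(f)\le Z\Var_\mu(f)\le Z_0\Var_{\mu_0}(f).
\end{gathered}
\end{equation}
Dividing the first line by the second gives \eqref{e:Jcomp}. Dividing it by the third, and taking the infimum over $f$, gives \eqref{e:gapcomp}.
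\end{proof}

\subsection{Oversized MALA proposals}\label{s:mala}

\begin{thm}\label{t:mala}
Suppose that
\begin{enumerate}
\item $V_0\in C^1(\R^n)$, and for some $p\ge1$, $C_p>0$ and $V_{\min}\in\R$,
\begin{equation}\label{e:V0}
V_0(x)\ge V_{\min}+C_p\sum_{i=1}^n|x_i|^p ;
\end{equation}
\item with $0<\underline A\le|A_i|\le\overline A$ and $0<\underline\ell\le\ell_i\le\overline\ell$,
\begin{equation}\label{e:V1}
V_1(x)=\sum_{i=1}^nA_i\cos\Big(\frac{x_i}{\ell_i\eps}\Big).
\end{equation}
\end{enumerate}
Then there are constants $C,c,\eps_0>0$ such that
\begin{equation}\label{e:exp}
\Gap(\T_{\rm MALA})\le Ce^{-c\sigma^2/\eps}\qquad\text{for all $\sigma>0$ and $0<\eps\le\eps_0$.}
\end{equation}
In particular, let $\sigma=\eps^\alpha$, where $\alpha\ge0$, $\theta\in\R$ and $\gamma,\delta>0$ satisfy $2\alpha+\delta\gamma+\theta<1$. Then, for any $\kappa>0$,
\begin{equation}\label{e:PS}
\Gap(\T_{\rm MALA})\lesssim e^{-\frac12\kappa\eps^{-\gamma p}}+e^{-\frac1{32}\eps^{-2(1-\alpha-\theta)}}+\eps^{n(2\theta-\alpha)} .
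\end{equation}
\end{thm}

Two comments relate this statement to the original.
\begin{enumerate}[(i)]
\item Inequality \eqref{e:PS} is the conclusion of \cite[Theorem 2.3]{PS}. That theorem also assumes $|\nabla V_0(x)|\le D_0+D_1|x|^\delta$, which we do not need.
\item The right side of \eqref{e:PS} decays at best algebraically, and only when $\alpha<2/5$. The right side of \eqref{e:exp} decays faster than every power of $\eps$ whenever $\alpha<1/2$.
\end{enumerate}

The theorem comes from evaluating the following bound at one point.

\begin{lem}\label{l:point}
Let $V\in C^1(\R^n)$ satisfy $V(y)\ge b|y|-B$ for all $y$, where $b>0$. Then, for every $\sigma>0$ and every $x\in\R^n$,
\begin{equation}\label{e:point}
\Gap(\T_{\rm MALA})\le G(x):=2^{n/2}\exp\Big\{\frac{V(x)+b|x|+B}{2}-\frac{b\sigma^2}{4}\big(|\nabla V(x)|-b\big)\Big\}.
\end{equation}
\end{lem}

\begin{proof}
Let $Y$ be the proposal \eqref{e:mala}, and let $a(x)=\E[F(R(x,Y))]$ be the probability that it is accepted. We have $q(x\to Y)=(2\pi\sigma^2)^{-n/2}e^{-|\xi|^2/2}$ and $q(Y\to x)\le(2\pi\sigma^2)^{-n/2}$, so
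\[
R(x,Y)\le V(x)-V(Y)+\tfrac12|\xi|^2 .
\]
Choose a unit vector $u$ with $u\cdot\nabla V(x)=|\nabla V(x)|$. Since $-|Y|\le u\cdot Y$,
\[
-V(Y)\le B+b\,u\cdot Y\le B+b|x|-\tfrac{b\sigma^2}{2}|\nabla V(x)|+b\sigma\,u\cdot\xi .
\]
Both rules satisfy $F(r)\le1\wedge e^r\le e^{r/2}$. Hence
\[
a(x)\le e^{\frac12(V(x)+b|x|+B)-\frac{b\sigma^2}{4}|\nabla V(x)|}\;\E\Big[e^{\frac14|\xi|^2+\frac{b\sigma}{2}u\cdot\xi}\Big]=G(x),
\]
because the expectation equals $e^{b^2\sigma^2/4}(2\pi)^{-n/2}\int e^{-|z-b\sigma u|^2/4}dz=2^{n/2}e^{b^2\sigma^2/4}$.

Now take $f=1_K$ in \eqref{e:gap}, where $K$ is a ball centered at $x$. In stationarity, entering $K$ and leaving $K$ are equally likely, and leaving requires an accepted proposal. Thus
\begin{equation}\label{e:ball}
\Gap(\T_{\rm MALA})\le\frac{\P_\mu(X_0\in K,\ X_1\notin K)}{\mu(K)(1-\mu(K))}\le\frac{\sup_K a}{1-\mu(K)} .
\end{equation}
Let the radius of $K$ tend to zero. Since $a\le G$, $G$ is continuous, and $\mu(K)\to0$, we obtain \eqref{e:point}.
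\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:mala}]
Since $t^p\ge t-1$ for $t\ge0$, and $\sum_i|x_i|\ge|x|$, the lemma applies with $b=C_p$ and $B=nC_p+n\overline A-V_{\min}$. Take $x_\eps=\frac{\pi\eps}{2}(\ell_1,\dots,\ell_n)$, where
\[
V_1(x_\eps)=0,\qquad|\nabla V_1(x_\eps)|\ge L/\eps,\qquad L:=\sqrt n\,\underline A/\overline\ell .
\]
Let $M$ bound $|V_0|$ and $|\nabla V_0|$ on the closed unit ball. Choose $\eps_0$ so that $|x_\eps|\le1$ and $M+b\le L/(2\eps)$ whenever $\eps\le\eps_0$. Then $|\nabla V(x_\eps)|-b\ge L/(2\eps)$, and
\[
\Gap(\T_{\rm MALA})\le G(x_\eps)\le2^{n/2}e^{(M+b+B)/2}\,e^{-bL\sigma^2/(8\eps)} .
\]
This is \eqref{e:exp}.

For \eqref{e:PS}, the last term alone is enough. If $2\theta\le\alpha$, that term is at least $1$, while the gap is at most $2$. If $2\theta>\alpha$, then $\theta>0$, and so $1-2\alpha>0$. In that case \eqref{e:exp} gives $\Gap(\T_{\rm MALA})\le Ce^{-c\eps^{-(1-2\alpha)}}\lesssim\eps^{n(2\theta-\alpha)}$ for $\eps\le\eps_0$. The range $\eps_0<\eps\le1$ affects only the constant.
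\end{proof}

\subsection{Optimally tuned MALA}\label{s:tuned}

The proofs of the theorems of \cite{PS} are now complete. The bound \eqref{e:exp} does not close the gap when $\sigma\lesssim\sqrt\eps$, a range that contains the empirically optimal step sizes of \cite{PS}. It can be treated with one more test point and one more test function.

\begin{prop}\label{p:tuned}
Under hypotheses 1 and 2 of Theorem~\ref{t:mala}, $\ \lim_{\eps\to0}\sup_{\sigma>0}\Gap(\T_{\rm MALA})=0$.
\end{prop}

\begin{proof}
It suffices to show that every sequence of pairs $(\eps,\sigma)$ with $\eps\to0$ has a subsequence along which the gap tends to zero. We may therefore assume that one of the following cases holds along the whole sequence.

\emph{Case $\sigma\ge1$.} Apply \eqref{e:exp}.

\emph{Case $\eps^{3/4}\le\sigma\le1$.} The function $a$ is continuous by dominated convergence, so \eqref{e:ball} gives $\Gap(\T_{\rm MALA})\le a(0)$. Since $\nabla V_1(0)=0$, the proposal from the origin is $Y=-\frac{\sigma^2}{2}\nabla V_0(0)+\sigma\xi$, and
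\[
R(0,Y)=V(0)-V(Y)+\tfrac12|\xi|^2-\tfrac12\Big|\xi-\tfrac\sigma2\big(\nabla V_0(0)+\nabla V_0(Y)\big)-\tfrac\sigma2\nabla V_1(Y)\Big|^2 .
\]
Apart from $\sigma\nabla V_1(Y)$, each quantity on the right is bounded by a finite function of $\xi$ that does not depend on $\eps$ or $\sigma$. The phase $\phi=Y_1/(\ell_1\eps)$ is Gaussian, with standard deviation $s=\sigma/(\ell_1\eps)\to\infty$. Since $|\E e^{ik\phi}|=e^{-k^2s^2/2}\to0$ for integers $k\ne0$, the law of $\phi$ modulo $2\pi$ converges to the uniform law. Hence $\sigma|\nabla V_1(Y)|\ge s\underline A\,|\sin\phi|\to\infty$ in probability. It follows that $R(0,Y)\to-\infty$ in probability, and so $a(0)\to0$.

\emph{Case $\sigma\le\eps^{3/4}$.} Here $\sigma^2|\nabla V_1|\lesssim\sqrt\eps$, so the proposal \eqref{e:mala} converges to $x$ for each fixed $x$ and $\xi$. Let $f(x)=\sin x_1$, and note that $\omega=\osc V_1\le2n\overline A$. The proof of Theorem~\ref{t:robust} shows that $\mu\le e^\omega\mu_0$ and $\Var_\mu(f)\ge e^{-\omega}\Var_{\mu_0}(f)>0$. By dominated convergence,
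\[
\J(f)\le e^{\omega}\int\E\big[|f(Y)-f(x)|^2\big]\,\mu_0(dx)\to0,
\]
and the claim follows from \eqref{e:gap}.
\end{proof}

\section{Discussion}\label{s:disc}

The proof of Theorem~\ref{t:mala} is short for two reasons. First, the flow across a fixed sphere includes moves between nearly critical points of $V_1$. These moves have to be counted, and they produce the algebraic term in \eqref{e:PS}. A small ball around a steep point contains no such states. Second, the bound $F(r)\le e^{r/2}$ treats two events in one integral: a typical proposal that lands at high energy, and an unlikely proposal whose noise cancels the drift. No cutoff is needed, so the exponents $\gamma$, $\delta$ and $\theta$ play no part in \eqref{e:exp}.

The cosine form of $V_1$ served there only to locate a steep point. Lemma~\ref{l:point} gives \eqref{e:exp} in the same way for any uniformly bounded $C^1$ perturbation whose gradient reaches a fixed multiple of $1/\eps$ somewhere in a fixed ball. This answers the question in \cite[Section 5]{PS} of how to dispense with the small gradient set for potentials that are not separable.

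Proposition~\ref{p:tuned} is only qualitative. We have not determined the rate at which the optimally tuned gap closes, or how the optimal step size depends on $\eps$ and $n$.

\end{document}
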